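# The Best Spectral Parameter in Derivative-Free Projection Methods: Sharp Complexity Exponent 2 − 1/c for Unconstrained Affine Monotone Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the projection methods DAIS1 and DAIS2 of Awwal, Kumam, Wang, Huang and Kumam, inertia acts only through one scalar, the spectral parameter. Their line search carries the weight $\min\{1,\|Q(v)\|^{1/c}\}$, $c\ge1$. We determine how much any choice of this scalar can achieve on unconstrained affine monotone equations, with bounds independent of the dimension. For each small $\varepsilon$, we construct one skew-symmetric system on which every sequence of spectral parameters needs $\Omega(\varepsilon^{-(2-1/c)})$ iterations to reach residual $\varepsilon$. Conversely, for every $\delta>0$, we give a rule that, in exact arithmetic, needs $O(\varepsilon^{-(2-1/c)-\delta})$ evaluations on every solvable system in this class, normal or not. The direction, line search and projection step are unchanged. For the published value $c=2$, the optimal exponent is $3/2$, while DAIS1 and DAIS2 have exponent at least $2$. If convex constraints are allowed, the optimal exponent is $2$.

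**INDEX TERMS** Inertial effect, iteration complexity, line search, lower bounds, monotone equations, projection method, spectral parameters.

## I. INTRODUCTION

Throughout, $\mathbb R^n$ carries the Euclidean inner product and norm, and $\Lambda\subset\mathbb R^n$ is nonempty, closed and convex. We seek $x^*\in\Lambda$ with

$$Q(x^*)=0, \tag{1}$$

where $Q:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is, $\langle Q(x)-Q(y),x-y\rangle\ge0$ for all $x,y$. Fix $\sigma>0$ and $c\ge1$.

**Definition 1:** Let $g=Q(x)\ne0$. The *step of size* $t>0$ from $x$ is

$$v=x-tg,\qquad \theta=\frac{\langle Q(v),g\rangle}{\|Q(v)\|^2},\qquad x^+=P_\Lambda[x-\theta t\,Q(v)]. \tag{2}$$

If $Q(v)=0$, the process stops at $v$.

**Definition 2:** The step is *admissible* if

$$\langle Q(v),g\rangle\ge\sigma t\|g\|^2\min\{1,\|Q(v)\|^{1/c}\}. \tag{3}$$

The update (2) is the hyperplane projection of Solodov and Svaiter [2]. Zhang and Zhou [4] combined it with the spectral parameter of Barzilai and Borwein [3], and Yu *et al.* [5] added convex constraints. The line search of [4] has no weight on the right of (3). Cheng [6] used the weight $\|Q(v)\|$, and the exponent $1/c$ comes from [7].

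Awwal *et al.* [1] introduced the test (3) and asked whether inertia speeds up these methods. Their algorithms compute a spectral parameter $\mu_k$ from $x_k$ and the inertial point $x_k+\alpha_k(x_k-x_{k-1})$. They then backtrack from $t=\kappa\mu_k$, with $\kappa>0$ fixed, until (3) holds. Any admissible $t$ is accepted at once if $\mu_k=t/\kappa$. Hence the runs obtainable by changing the formula for $\mu_k$ are exactly the sequences of admissible steps. Later work on related methods includes linear rates under error bounds [8] and convergence without Lipschitz continuity [9]. For the scheme (2)–(3), the best general bound known to us for reaching $\|Q(x_k)\|\le\varepsilon$ is $O(\varepsilon^{-2})$, even when $Q$ is affine.

For unrestricted first-order methods, the optimal order is $\varepsilon^{-1}$ [10], [11]. The extragradient method with constant steps needs order $\varepsilon^{-2}$ [12]. Shugart and Altschuler [13] accelerated gradient descent-ascent on quadratic games by using negative steps. The closest work to ours is that of Wu *et al.* [14], who treat prescribed extragradient schedules for biaffine games. They show that the optimal exponent is $3/2$ when the two step sizes are equal, and $1$ when they can be chosen separately. Neither result covers (2), where the ratio $\theta$ of the two step sizes is dictated by the current residual.

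**Question:** What is the best worst-case complexity that any spectral parameter, inertial or not, can give the scheme (2)–(3)?

For unconstrained affine monotone equations, we show that the answer is $\varepsilon^{-(2-1/c)+o(1)}$. The lower bound holds even if the parameters are chosen with full knowledge of $Q$, and for $c>1$ it exceeds the order $\varepsilon^{-1}$ that limits all first-order methods. The upper bound improves on $\varepsilon^{-2}$ for every $c$. For $c<2$, it also beats the exponent $3/2$ of [14], although only one scalar is chosen per iteration.

Section II presents the rule and proves the upper bound. Section III gives the lower bounds and a comparison with DAIS1 and DAIS2. Section IV concludes.

## II. SPECTRAL PROJECTION ALGORITHMS AND THEIR COMPLEXITY ANALYSIS

**Assumption 1:**

A. $\Lambda=\mathbb R^n$ and $Q(x)=A(x-x^*)$, where $\langle Ay,y\rangle\ge0$ for all $y$.

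B. $\|A\|\le1$ and $\|x_0-x^*\|\le1$.

Part B is a normalization. Other known bounds reduce to it by rescaling, and the rescaled test lies between two tests of the form (3) with different values of $\sigma$.

Assumption 1 holds throughout this section. It gives $Q(v)=g-tAg$ and

$$Q(x^+)=p(A)g,\qquad p(z)=1-\theta tz(1-tz). \tag{4}$$

By monotonicity, $\langle Q(v),x-x^*\rangle\ge\langle Q(v),x-v\rangle=\theta t\|Q(v)\|^2$. Therefore every step with $\theta\ge0$ satisfies

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\theta^2t^2\|Q(v)\|^2. \tag{5}$$

In particular, all residuals below have norm at most $1$.

From [14] we take the idea of long steps that follow a power law and have a small fixed ratio $\theta=\chi$. Since we cannot prescribe $\theta$, we first take shorter steps until (2) itself produces the value $\chi$. If this takes too long, those shorter steps have already made the required progress. They may amplify high frequencies, which a recursive call then removes. A similar recursion over scales was used for minimization in [15].

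Fix an integer $m\ge3$ and put $a=1+1/m$. Let $\chi\in(0,1/2)$ be the constant of Lemma 2 below, which depends only on $m$. Define

$$K=\lceil\varepsilon^{-1/(cm^2)}\rceil,\qquad B=K^m,\qquad h_j=B^j/8,\qquad M=\lfloor K^8(B/K^2)^a\rfloor,$$

$$\Delta_t(g)=\langle g-tAg,g\rangle-\chi\|g-tAg\|^2,\qquad \bar t(g)=\frac{\chi^2}{4\sigma}\|g\|^{-1/c}.$$

**Algorithm 1** Routines $S_0,\dots,S_m$

The routine $S_0$ takes $K^8$ steps of size $h_0$. For $S_{j+1}$, put $h=h_j$ and $t_l=Bh(K^8/l)^{1/a}$, and proceed as follows.

**Step 1:** Run $S_j$ a total of $M$ times. Set $l=M$.

**Step 2:** Let $g(\tau)$ be the residual that a step of size $\tau$ from the current point would produce.

- If $\Delta_{t_l}(g(\tau))=0$ for some $\tau\in(0,h]$, take the step with the least such $\tau$ and go to Step 3.
- Otherwise, take the step of size $h$. If this has now happened $K^8B^2$ times for the current $l$, run $S_j$ and return. If not, repeat Step 2.

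**Step 3:** Take the *long step* of size $t_l$, and then run $S_j$.

**Step 4:** If $l=K^8$, return. Otherwise, set $l:=l-1$ and go to Step 2.

**Algorithm 2** Accelerated spectral projection method

Run $S_m$ repeatedly, making two checks at each iterate.

**Step 1:** If $\|g\|\le\varepsilon$, stop.

**Step 2:** If the requested size exceeds $\bar t(g)$, take the step of size $\chi\bar t(g)/16$ instead. Then abandon the current run, including all nested calls, and start $S_m$ again.

**Remark 1:** The equation in Step 2 of Algorithm 1 is a scalar rational equation of bounded degree. Its coefficients are determined by $g,Ag,A^2g,A^3g$. Since $Ay=Q(x+y)-Q(x)$, an iteration uses at most five evaluations of $Q$. We assume exact arithmetic, including exact solution of this equation.

**Remark 2:** In this section, $C$ denotes positive constants that depend only on $m,c,\sigma$ and may change from line to line. Constants $C_q$ may also depend on an integer $q$, but $C$ never does. We take $\varepsilon$ small enough, in terms of $m,c,\sigma$, that $K$ is large.

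The definitions give

$$2K^8\le M\le K^7B,\qquad K^2h\le t_M\le2K^2h,\qquad t_M\le t_l\le Bh. \tag{6}$$

Let $N_j$ be the largest possible number of steps in $S_j$. Then $N_0=K^8$ and $N_{j+1}\le2MN_j+2MK^8B^2$, so

$$N_j\le(4M)^jK^8B^2\le4^mK^{m^2+12m}\qquad(j\le m). \tag{7}$$

Call a step *mild* if $t\|Ag\|\le\|g\|/8$. Call it *regular* if $\chi\le\theta\le4/3$ and $\|Q(v)\|\ge\|g\|/2$.

**Lemma 1:** The following statements hold.

(i) A mild step is regular and has $\theta\ge1/2$.

(ii) If $\Delta_t(g)\ge0$, and in particular if the step is regular, then $\|Q(v)\|\le\|g\|/\chi$ and $t\|Ag\|\le2\|g\|/\chi$.

(iii) A regular step with $t\le\bar t(g)$ is admissible.

(iv) For a regular step, if $\operatorname{Re}z\ge0$ and $|tz|\le1/2$, then
$$1/4\le|p(z)|\le\exp(-\theta t^2|z|^2/6).$$

*Proof:* (i) We have $\frac78\|g\|\le\|Q(v)\|\le\frac98\|g\|$ and $\langle Q(v),g\rangle\ge\frac78\|g\|^2$. Thus $56/81\le\theta\le8/7$.

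(ii) Use $\chi\|Q(v)\|^2\le\|Q(v)\|\|g\|$ and $tAg=g-Q(v)$.

(iii) The left side of (3) is at least $\chi\|g\|^2/4$. By (ii), the right side is at most $\sigma t\|g\|^{2+1/c}/\chi$.

(iv) Put $w=tz$ and $\xi=\operatorname{Re}w$. Then $\operatorname{Re}(w-w^2)=|w|^2+\xi(1-2\xi)\ge|w|^2$ and $|1-w|^2\le5/4$. Hence
$$|p(z)|^2\le1-2\theta|w|^2+\tfrac54\theta^2|w|^2\le1-\theta|w|^2/3.$$
The lower bound follows from $|\theta w(1-w)|\le\sqrt5/3<3/4$. □

For a step with $\theta=\chi$ and real $s$, we have $\ln|p(\mathrm is)|=f(t|s|)$, where

$$f(u)=\tfrac12\ln\big((1-\chi u^2)^2+\chi^2u^2\big).$$

The next lemma is a form of the power-law computation in [14].

**Lemma 2:** There is $\chi\in(0,1/2)$, depending only on $m$, such that $G(y)=ay^a\int_0^yf(u)u^{-a-1}\,du$ satisfies

$$-Cy^2\le G(y)\le-C^{-1}\min\{y^2,1\}\qquad(y>0).$$

Moreover, $f$ is bounded below, and its total variation on $[0,B]$ is at most $C\ln K$.

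*Proof:* The substitution $w=\chi u^2$ shows that $\int_0^\infty f(u)u^{-a-1}du$ is a positive multiple of
$$\int_0^\infty\ln\big((1-w)^2+\chi w\big)\,w^{-a/2-1}\,dw.$$
As $\chi\downarrow0$, this decreases to $(4\pi/a)\cot(\pi a/2)<0$. Here we use monotone convergence and the classical formula
$$\int_0^\infty\ln|1-w|\,w^{-b-1}\,dw=\frac\pi b\cot\pi b\qquad(0<b<1).$$
Fix $\chi$ for which the integral is negative.

The function $f$ decreases from $f(0)=0$ to a finite minimum and then increases, with logarithmic growth. This gives the last assertion. It also shows that $f$ changes sign once. Hence $\int_0^yf(u)u^{-a-1}du$ is negative for all $y>0$ and is bounded away from zero for $y\ge1$. Finally, $f(u)/u^2$ is bounded below and has a negative limit at $0$. These facts give both bounds on $G$. □

We next record some consequences of monotonicity. First, $\|(\zeta-A)^{-1}\|\le1/|\operatorname{Re}\zeta|$ when $\operatorname{Re}\zeta<0$. For $\lambda>0$, put $\Psi=(I+\lambda A)^{-1}$. The inequality $\|y+\lambda Ay\|^2\ge\|y\|^2+\lambda^2\|Ay\|^2$ shows that $\Psi$ and $I-\Psi=\lambda A\Psi$ have norm at most $1$. Since $I-\Psi^\nu=\lambda A\sum_{i=1}^\nu\Psi^i$,

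$$\|(I-\Psi^\nu)^ky\|\le(\nu\lambda)^k\|A^ky\|. \tag{8}$$

Every square matrix $X$ satisfies

$$I=\sum_{i=0}^{k-1}(I-X)^iX+(I-X)^k. \tag{9}$$

Taking $X=\Psi$ and $k=q-1$ gives the Landau–Kolmogorov type inequality

$$\|Ay\|\le q\lambda^{-1}\|y\|+\lambda^{q-1}\|A^qy\|\qquad(q\ge1). \tag{10}$$

Call a residual $g$ *$\omega$-smooth* if $\|A^qg\|\le C_qK^C\omega^q$ for every integer $q\ge0$, with constants as in Remark 2.

The products of the polynomials (4) may be exponentially large away from the origin, and $A$ need not have orthogonal eigenvectors. The next lemma shows that bounds near the origin suffice, because all intermediate residuals are bounded.

**Lemma 3:** Let $h\ge1/8$ and $K^{-C}\le\omega\le1/(2h)$, and put
$$D=\{z:\operatorname{Re}z\ge0,\ |z|\le1/(2h)\},\qquad \Phi=(I+KhA)^{-1}.$$
Consider $N\le K^C$ consecutive regular steps of sizes at most $K^C$, with polynomials $p_0,\dots,p_{N-1}$ and residuals $g_0,\dots,g_N$. Put $\Pi_k=p_k\cdots p_{N-1}$ and $\Pi_N=1$. Suppose that

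(a) $|p_k|\ge1/C$ on $\partial D$ for all $k$;

(b) $|\Pi_k|\le1$ on the circular arc of $\partial D$ for all $k$;

(c) $|\Pi_0(\mathrm is)|\le K^C$ for $|s|\le\omega$, and $|\Pi_0(\mathrm is)|\le K^Ce^{-K/6}$ for $\omega\le|s|\le1/(2h)$.

Then for each $q\ge0$ there is a positive integer $\nu\le C_q$ such that

$$\|A^q\Phi^\nu g_N\|\le C_qK^C\omega^q. \tag{11}$$

If $g_N$ is also $(K^3h)^{-1}$-smooth, then it is $\omega$-smooth.

*Proof:* We have $|p_k'(z)|\le K^C$ for $|z|\le8$. By (a), we can choose $\eta=K^{-C}\le\min\{\omega,1/(2Kh)\}$ such that $|p_k(z-\eta)|\le(1+1/N)|p_k(z)|$ on $\partial D$. Thus

$$|\Pi_k(z-\eta)|\le3|\Pi_k(z)|\qquad(z\in\partial D). \tag{12}$$

Choose $\nu\ge q+2$, independent of $K$, with $K^{-\nu}\le\omega^q$. Put $\varphi(\zeta)=\zeta^q(1+Kh\zeta)^{-\nu}$. Cauchy's formula on the downward oriented line $\operatorname{Re}\zeta=-\eta$ gives

$$A^q\Phi^\nu g_N=\frac1{2\pi\mathrm i}\int\varphi(\zeta)(\zeta-A)^{-1}g_N\,d\zeta. \tag{13}$$

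For $\zeta=z-\eta$ with $\operatorname{Re}z\ge0$, we have

$$|\varphi(\zeta)|\le\frac{(2\max\{|z|,\omega\})^q}{\max\{1/2,\,Kh|z|\}^\nu}. \tag{14}$$

The vector $e_k(\zeta)=(p_k(\zeta)-p_k(A))(\zeta-A)^{-1}g_k$ is a polynomial in $\zeta$ of degree at most one. Its coefficients have norm at most $K^C$, because $\|g_k\|\le1$. Moreover,
$$(\zeta-A)^{-1}g_{k+1}=p_k(\zeta)(\zeta-A)^{-1}g_k-e_k(\zeta).$$
Iterating gives

$$(\zeta-A)^{-1}g_N=\Pi_0(\zeta)(\zeta-A)^{-1}g_0-E(\zeta),\qquad E=\sum_{k<N}\Pi_{k+1}e_k. \tag{15}$$

Insert (15) into the part of (13) where $|\operatorname{Im}\zeta|\le1/(2h)$. The integral then consists of three contributions.

1. On the two remaining rays, the resolvent has norm at most $1/\eta$. By (14), they contribute at most $C_qK^{C-\nu}$.
2. Since $E$ is a polynomial and $\varphi$ has no pole in $D-\eta$, the integral of $\varphi E$ can be moved from the segment to the arc of $D-\eta$. There $\|E\|\le K^C$, by (b) and (12). By (14), this contribution is also at most $C_qK^{C-\nu}$.
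3. By (c), (12) and (14), the term containing $\Pi_0$ contributes at most $C_qK^C(\omega^q+e^{-K/6})$.

Since $\omega\ge K^{-C}$, we have $e^{-K/6}\le C_q\omega^q$. This proves (11).

For the last assertion, apply (9) with $X=\Phi^\nu$ and $k=\nu$, and then (8):
$$\|A^qg_N\|\le2^\nu\|A^q\Phi^\nu g_N\|+(\nu Kh)^\nu\|A^{q+\nu}g_N\|.$$
The second term is at most $C_qK^{C-2\nu}\le C_qK^C\omega^q$. □

**Lemma 4:** Let $0\le j\le m$, and start $S_j$ at any point within distance $1$ of $x^*$. As long as the residual norms exceed $\varepsilon$, the following hold.

(i) Every requested step is well defined, is regular, and has size at most $h_j$.

(ii) If $S_j$ returns, its steps satisfy $\sum\theta t^2\ge K^7h_j^2$.

(iii) If $S_j$ returns, its final residual is $(K^3h_j)^{-1}$-smooth.

*Proof:* We use induction on $j$. The steps of $S_0$ are mild, which gives (i) and (ii). By Lemma 1(iv), the product $\Pi$ of their polynomials satisfies $|\Pi(z)|\le\exp(-K^7h_0^2|z|^2/6)$ on the right half of the closed unit disc. That set contains the numerical range $W(A)$. The Crouzeix–Palencia theorem [16] states that $\|F(A)\|\le(1+\sqrt2)\max_{W(A)}|F|$ for every polynomial $F$. Taking $F(z)=z^q\Pi(z)$ gives (iii).

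Assume the lemma for $j$, and consider a run of $S_{j+1}$, with $h=h_j$. "Long" refers only to Step 3 of this run, and all its other steps are called short. We show, by induction along the run, that

$$\text{all steps are regular, short steps have }t\le h,\text{ and long steps have }\theta=\chi. \tag{16}$$

For steps inside calls of $S_j$, this follows from (i) for $j$.

*Applicability of Lemma 3.* Suppose (16) holds up to some iterate after Step 1. Suppose also that each long step so far has been followed by a complete call of $S_j$. Let the long steps taken be $t_M,\dots,t_{l+1}$ (none if $l=M$), and possibly $t_l$. We check the hypotheses of Lemma 3 for all steps since the start of the run, with

$$\omega=(K^3t_l)^{-1}.$$

The bounds on the number and sizes of the steps follow from (6) and (7). On $D$, each short factor has modulus in $[1/4,1]$. By (ii), the factors of a complete call of $S_j$ have a product of modulus at most $\exp(-K^7h^2|z|^2/6)$ there.

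A long factor is bounded below on the imaginary axis by Lemma 2. On the arc, it has $K^2/2\le|tz|\le B/2$, so its modulus lies in $[1,B^2]$. This gives (a). In every product $\Pi_k$, each long factor is followed by a complete call of $S_j$. Since $B^2e^{-K^7/24}\le1$, (b) follows.

For (c), it suffices by symmetry to take $0<s\le1/(2h)$. Extend $t_\xi=Bh(K^8/\xi)^{1/a}$ to real $\xi$. The variation bound in Lemma 2 and the substitution $u=t_\xi s$ give

$$\begin{aligned}
\sum_{\text{long steps}}f(ts)&\le\int_l^Mf(t_\xi s)\,d\xi+C\ln K\\
&=l\,G(t_ls)-M\,G(t_Ms)+C\ln K\\
&\le-C^{-1}K^8\min\{t_l^2s^2,1\}+CMK^4h^2s^2+C\ln K.
\end{aligned}$$

Step 1 contributes at most $-MK^7h^2s^2/6$ to $\ln|\Pi_0(\mathrm is)|$, which absorbs the middle term. The other short steps contribute at most zero. Hence

$$|\Pi_0(\mathrm is)|\le K^C\exp\big(-C^{-1}K^8\min\{t_l^2s^2,1\}\big). \tag{17}$$

For $s\ge\omega$, the exponent is at most $-K^2/C\le-K/6$. This proves (c).

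*Entry into Step 2.* Write $t=t_l$, and let $g$ be the current residual. We first note a consequence of (10) with $\lambda=K^2t$. Suppose $\|y\|\le\|g\|$ and $\|A^qy\|\le C_qK^{C_0}\omega^q$, where $q\ge C_0+cm^2$ is fixed. Since $K^{-cm^2}\le\varepsilon<\|g\|$,

$$t\|Ay\|\le qK^{-2}\|y\|+C_qK^{C_0-q-2}\le CK^{-2}\|g\|. \tag{18}$$

When Step 2 is first entered for this $l$, a call of $S_j$ has just ended. By (iii) for $j$ and Lemma 3, $g$ is $\omega$-smooth. By (18) with $y=g$, a step of size $t$ would be mild. Since $\chi<1/2$, Lemma 1(i) gives $\Delta_t(g)>0$.

*During Step 2.* While $\Delta_t(g)\ge0$, Lemma 1(ii) and $t\ge K^2h$ give

$$h\|Ag\|\le\frac{2\|g\|}{\chi K^2}. \tag{19}$$

Thus all steps of size $\tau\le h$ are mild, and $g(\tau)$ is continuous on $[0,h]$ with $g(0)=g$. If $\Delta_t(g)>0$, then either $\Delta_t(g(\tau))$ has a least zero in $(0,h]$, or it is still positive at $\tau=h$. So Step 2 is well defined and preserves (16).

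*The long step.* At the start of Step 3, $\Delta_t(g)=0$, so (19) still holds. Apply (11) at this iterate, with $q$ fixed as in (18), and put $y=\Phi^\nu g$. By (8), (19) and (18),
$$\|g-y\|\le\nu Kh\|Ag\|\le CK^{-1}\|g\|,\qquad t\|Ay\|\le CK^{-2}\|g\|.$$
Since $\Phi^\nu$ is a contraction that commutes with $A$,
$$\|g-tAg\|\ge\|y-tAy\|\ge\|g\|/2.$$
Now $\Delta_t(g)=0$ gives $\theta=\chi$, and the step is regular. This completes the proof of (16), and hence of (i).

*Return from Step 4.* The long steps with $K^8\le l\le2K^8$ have size at least $Bh/2$. They contribute at least $\chi K^8(Bh)^2/4\ge K^7h_{j+1}^2$ to the sum in (ii). The run ends with a call of $S_j$, so Lemma 3 with $t_l=Bh$ gives (iii).

*Return from Step 2.* The $K^8B^2$ mild steps of size $h$ contribute at least $K^8(Bh)^2/2\ge K^7h_{j+1}^2$, which gives (ii). These steps were not used in deriving (17), so they multiply its right side by $\exp(-K^7h_{j+1}^2s^2/6)$. Thus (c) holds with $\omega=(K^3h_{j+1})^{-1}$. The run again ends with a call of $S_j$, and Lemma 3 gives (iii).

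Each application of Lemma 3 starts at the beginning of the run and uses only the smoothness constants of level $j$. The constants therefore do not accumulate with $l$, and there are only $m$ levels. □

**Theorem 1:** Let $c\ge1$, $\sigma>0$, and let $m\ge3$ be an integer. There are $C,\varepsilon_0>0$, depending only on $m,c,\sigma$, with the following property. Under Assumption 1 and for $0<\varepsilon\le\varepsilon_0$, every step of Algorithm 2 is admissible, and the algorithm reaches $\|Q(x_k)\|\le\varepsilon$ within

$$C\,\varepsilon^{-(2-1/c)-12/(cm)}$$

iterations and evaluations of $Q$.

*Proof:* Every requested step is regular by Lemma 4. If its size $t$ is at most $\bar t(g)$, it is admissible by Lemma 1(iii).

Otherwise, the replacement size $t'=\chi\bar t(g)/16$ is less than $\chi t/16$. By Lemma 1(ii), the replacement step is mild. It is therefore admissible, since $t'\le\bar t(g)$. By (5), it decreases $\|x-x^*\|^2$ by at least
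$$t'^2\|g\|^2/16\ge C^{-1}\|g\|^{2-2/c}\ge C^{-1}\varepsilon^{2-2/c}.$$

If a run of $S_m$ is completed, then (5) and Lemma 4(ii) give a decrease of at least
$$\tfrac14\chi\varepsilon^2K^7h_m^2\ge C^{-1}\varepsilon^{2-2/c},$$
because $h_m\ge\varepsilon^{-1/c}/8$.

Thus every run except the last decreases $\|x-x^*\|^2$ by at least $C^{-1}\varepsilon^{2-2/c}$, and there are at most $C\varepsilon^{-2+2/c}$ runs. By (7), each has at most $C\varepsilon^{-1/c-12/(cm)}$ steps. Multiplying these bounds and using Remark 1 completes the proof. □

## III. WORST-CASE PROBLEMS AND COMPARISON

We now show that the exponent $2-1/c$ cannot be lowered. Placing the spectrum at Chebyshev points is a classical device [10], [11]. Here it is combined with two restrictions particular to (2)–(3): the distance to $x^*$ cannot increase, and the line search bounds the step size.

**Theorem 2:** Let $c\ge1$, $\sigma>0$ and $0<\varepsilon\le1/50$, and put

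$$N=\Big\lfloor\tfrac1{400}\max\{\sigma\varepsilon^{-(2-1/c)},\ 8\varepsilon^{-1}\}\Big\rfloor.$$

There is a problem in dimension $2N+4$ satisfying Assumption 1, with $A$ skew-symmetric, on which every sequence of admissible steps has $\|Q(x_k)\|>\varepsilon$ for all $k\le N$.

*Proof:* Put $T=\min\{\sigma^{-1}\varepsilon^{-1/c},(8\varepsilon)^{-1}\}$ and $b=T^{-2}$. Then $N=\lfloor1/(400\varepsilon^2T)\rfloor\ge1$.

Let $\ell_0,\dots,\ell_N$ be the Lagrange basis polynomials for the nodes $u_j=(1+\cos(j\pi/N))/2$. The numbers $\ell_j(-b)$ alternate in sign. The Chebyshev polynomial $\mathcal T_N$ satisfies $\mathcal T_N(2u_j-1)=(-1)^j$. Interpolating it gives

$$Z:=\sum_j|\ell_j(-b)|=\mathcal T_N(1+2b)\le e^{2N/T}, \tag{20}$$

where we used $1+2b\le\cosh(2/T)$.

Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. Take $x^*=0$ and

$$A=\operatorname{diag}\big(4\varepsilon J,\ \sqrt{u_0}\,J,\ \dots,\ \sqrt{u_N}\,J\big).$$

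Give the first block of $x_0$ squared norm $1/2$, and give the block belonging to $u_j$ squared norm $|\ell_j(-b)|/(2Z)$. Then $\|x_0\|=1$ and $\|A\|\le1$.

Let $k\le N$, and suppose inductively that $\|Q(x_i)\|>\varepsilon$ for all $i<k$. Skew-symmetry gives $\langle Q(v),g\rangle=\|g\|^2\le\|Q(v)\|^2$. Hence $0<\theta_i\le1$, and (3) forces $t_i\le\sigma^{-1}\varepsilon^{-1/c}$.

Put $\gamma_i=\theta_it_i^2$ and $F(u)=\prod_{i<k}(1-\gamma_iu)$. On a block with matrix $sJ$, step $i$ multiplies the norm of the iterate by $|p_i(\mathrm is)|\ge|1-\gamma_is^2|$. Since $\|x_k\|\le1$ by (5),
$$\sum_j\frac{|\ell_j(-b)|}{Z}F(u_j)^2\le2.$$
The degree of $F$ is at most $N$. Interpolation, the Cauchy–Schwarz inequality and (20) therefore give

$$\prod_{i<k}(1+b\gamma_i)=F(-b)\le\sqrt2\,Z\le\sqrt2\,e^{2N/T}. \tag{21}$$

We claim that $b\gamma_i\le1$ for every $i<k$. If $T=\sigma^{-1}\varepsilon^{-1/c}$, this follows from $\gamma_i\le t_i^2\le T^2$. If $T=(8\varepsilon)^{-1}$, then $2N/T\le0.32<\frac12\ln2$. In that case the product in (21) is at most $2$, and the claim follows again.

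Now $\ln(1+y)\ge y\ln2$ on $[0,1]$, so (21) yields $\sum_{i<k}\gamma_i\le T^2/2+3NT$. Consequently,
$$16\varepsilon^2\sum_{i<k}\gamma_i\le\frac18+\frac{48}{400}<\frac12.$$
Thus $F(16\varepsilon^2)\ge1/2$. The first block alone gives $\|Q(x_k)\|\ge4\varepsilon/(2\sqrt2)>\varepsilon$, which completes the induction. □

**Remark 3 (DAIS1 and DAIS2):** Let $Q$ be affine, and put $s=x_k-x_{k-1}$ and $y=(A+rI)s$, where $r>0$ is the shift used in [1]. The two spectral parameters of [1] equal $\|s\|^2/\langle y,s\rangle$ and $\langle y,s\rangle/\|y\|^2$, so the inertial weight $\alpha_k$ cancels. Both are at most $1/r$, and hence $t_k\le\kappa/r$. For $Q(x)=2\varepsilon Jx$ and $\|x_0\|=1$, the block estimate above gives $\|Q(x_k)\|>\varepsilon$ whenever $k<r^2/(8\kappa^2\varepsilon^2)$. Both methods therefore need $\Omega(\varepsilon^{-2})$ iterations. The same is true of any rule whose step sizes have a fixed upper bound.

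**Remark 4 (constraints):** The condition $\Lambda=\mathbb R^n$ cannot be dropped from Theorem 1. For $\varepsilon<1/2$, take $Q(x)=Ax$ on $\mathbb R^3$ with
$$A=\operatorname{diag}(0,J),\qquad x_0=(\sqrt{1-4\varepsilon^2},\,2\varepsilon,\,0),\qquad\Lambda=\mathbb Rx_0.$$
At $x=\xi x_0$, we have $\|g\|=\|Ag\|=2\varepsilon|\xi|$, so $\theta=1/(1+t^2)$. The step multiplies $\xi$ by $1-4\varepsilon^2t^2/(1+t^2)$. Hence every choice of step sizes has $\|Q(x_k)\|>\varepsilon$ for $k<1/(8\varepsilon^2)$.

This matches the standard upper bound. For any monotone $1$-Lipschitz $Q$, the size $t=\min\{1/8,1/(2\sigma)\}$ is admissible and gives $\theta\|Q(v)\|\ge\frac79\|g\|$. Inequality (5) remains valid with constraints, and yields $O(\varepsilon^{-2})$ iterations.

Table 1 collects the results.

**TABLE 1.** Worst-case exponent of $1/\varepsilon$ on affine monotone equations.

| Method | Feasible set | Exponent |
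|---|---|---|
| DAIS1 and DAIS2 | $\mathbb R^n$ | at least $2$ |
| Best spectral parameter, general $c$ | $\mathbb R^n$ | $2-1/c$ |
| Best spectral parameter, $c=2$ as in [1] | $\mathbb R^n$ | $3/2$ |
| Best spectral parameter, any $c$ | closed convex | $2$ |
| Best first-order method [10], [11] | $\mathbb R^n$ | $1$ |

## IV. CONCLUSION

On unconstrained affine monotone equations, the best complexity obtainable from the scheme of [1] by changing its spectral parameter is $\varepsilon^{-(2-1/c)+o(1)}$. The constant $c$, introduced to reduce the cost of backtracking, thus also determines how much acceleration is possible. Only $c=1$ permits the exponent of optimal first-order methods.

The lower bound applies equally to the larger class of Lipschitz monotone mappings, but we do not claim that it is sharp there. Algorithm 2 serves to establish the exponent: its constants are large, it assumes exact arithmetic, and we have not tested it numerically. We leave open whether the $o(1)$ can be removed and whether a numerically stable rule attains the same exponent.
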